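# LP-Based Lifting and Primal Cutting Plane Algorithms: A Pivot Bound That Is Tight in Every Fixed Dimension $n\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Richard strengthened the cuts of Glover's primal all-integer algorithm by LP-based lifting and proved that the algorithm remains finite. We obtain an explicit bound by changing the rules that select entering columns and cuts. Consider a pure integer program with $n\ge3$ variables, whose relaxation lies in $[0,U]^n$ and for which a feasible all-integer tableau is given. Under our rules, at most $2^{O(n^3)}U^{n-1}$ pivots are made, whatever the number of constraints and the size of the coefficients. The rules lift in lattice bases of their own choosing and keep all cuts. A variant that exchanges all nonbasic variables at once obeys the same bound on iterations and spends polynomial time on each. For every fixed $n\ge3$ the exponent is optimal: any primal algorithm whose cuts are lifted, Chvátal–Gomory or split cuts tight at the current solution needs $\Omega(U^{n-1})$ cuts in the worst case. This includes the algorithm of Dey and Richard.

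**Key words:** Integer Programming, Primal Cutting Plane Algorithm, Lifting, Worst-Case Analysis

## 1. Introduction

A primal cutting plane algorithm for an integer program (IP) always holds a feasible integer solution that is a vertex of the current linear programming (LP) relaxation. Each cut it adds passes through this solution or through the next one. Its solution is therefore usable whenever it is interrupted, but it has far fewer cuts to choose from than a dual algorithm.

Young (1968) and Glover (1968) gave primal all-integer algorithms that are finite on bounded problems. Some care in pivoting is needed, since Mathis (1971) showed that the rudimentary version can cycle. Even the finite versions go through long runs of iterations; see Arnold and Bellmore (1974). Letchford and Lodi (2002) improved their practical behavior with stronger cuts. Dey and Richard (2009) introduced a lifting procedure that obtains each cut coefficient from an LP over all constraints. They proved that the resulting modified Glover's algorithm (MGA) is finite. Their theorem gives no bound on the number of pivots, and we know of no explicit bound for this family of algorithms.

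More is known when cuts need not pass through a feasible solution. Cook et al. (1987) used the flatness theorem to bound the length of cutting plane proofs of infeasibility. Conforti et al. (2018) bound the number of cuts of a dual method by counting integer points, and Lee (2026) proves finiteness of Gomory methods under any finite LP pivot rule. Bhardwaj and Narayanan (2026) show that in fixed dimension polynomially many split cuts reach the integer hull. None of these results imposes the primal restriction, and we will see that the last one fails under it.

In this paper we determine the best possible worst-case order of the number of pivots of a primal all-integer algorithm with LP-based lifting. For a fixed number $n\ge3$ of variables with values in $[0,U]$, it is $\Theta(U^{n-1})$. In Section 2, we apply the lifting bounds of Dey and Richard in an arbitrary lattice basis and show how to choose this basis. In Section 3, we derive two algorithms that use $O(U^{n-1})$ cuts. One has polynomial-time iterations, and the other uses only pivots of the kind that Glover's algorithm makes. These upper bounds are for our selection rules, not for the original rules of MGA. In Section 4, we prove a matching lower bound, which does cover MGA. We conclude in Section 5.

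## 2. Lifting in a lattice basis

In Section 2.1, we define the cuts that we use. In Section 2.2, we show that a good basis for lifting can be found unless the region to be cut off contains two independent points of a finer lattice.

### 2.1. Lifted cuts

Consider the IP

$$\max\{cx \mid x\in P\cap\mathbb Z^n\},\qquad P=\{x\in\mathbb R^n\mid Ax\le b\}\subseteq[0,U]^n, \tag{1}$$

where $n\ge2$, $U\ge1$, and all data are integer. We refer to row vectors as *forms*. An integer vector is *primitive* if its entries have greatest common divisor 1. We assume that $c$ is primitive. We write $P_I$ for the convex hull of $P\cap\mathbb Z^n$. A *relaxation* is a polytope $Q$ with $P_I\subseteq Q\subseteq P$.

**Definition 1** Let $Q$ be a relaxation and $\bar x\in P\cap\mathbb Z^n$. Let $v_1,\dots,v_n$ be a basis of $\mathbb Z^n$ with coordinate forms $z_1,\dots,z_n$. Define

$$D_i=\{y\in Q-\bar x \mid z_iy=\pm1,\ z_jy=0\ \ \forall j>i\},\qquad i=1,\dots,n.$$

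An integer form $\pi$, or the inequality $\pi(x-\bar x)\ge0$, is a *lifted cut* for $Q$ at $\bar x$ if, for some basis, $\pi$ is nonnegative on $D_1\cup\dots\cup D_n$.

To see the connection with lifting, write the cut as $\sum_i\beta_iz_i\le0$. Fix all the $z_i$ at zero and release them in the order $1,\dots,n$. The condition on $D_i$ reads

$$\max\Big\{\sum_{j<i}\beta_jz_j \;\Big|\; z_i=-1\Big\}\ \le\ \beta_i\ \le\ \min\Big\{-\sum_{j<i}\beta_jz_j \;\Big|\; z_i=1\Big\},$$

where both LPs are solved over $Q-\bar x$ with the later variables still fixed. These are the bounds $\Gamma^-(1)$ and $\Gamma^+(1)$ of Dey and Richard (2009). A lifted cut for $Q$ is also one for every smaller relaxation.

**Proposition 2** *Every nonzero integer vector $y\in P-\bar x$ is a positive multiple of a point of $D_1\cup\dots\cup D_n$. In particular, lifted cuts are valid for $P_I$.*

**Proof** Let $i$ be the last index with $z_iy\ne0$. Then $|z_iy|\ge1$. Since $Q-\bar x$ is convex and contains $0$ and $y$, we have $y/|z_iy|\in D_i$. □

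### 2.2. Choosing the basis

We use the algorithmic flatness theorem that underlies the method of Lenstra (1983); see Schrijver (1986, Theorem 18.7).

**Proposition 3** *There are integers $\omega_n=2^{O(n^2)}$ and a polynomial-time algorithm with the following property. Given a rational polytope $C\subseteq\mathbb R^d$ with $d\le n$, described by inequalities, it finds either an integer point of $C$ or a nonzero integer form $z$ with $\max_Cz-\min_Cz\le\omega_n$.* □

From now on, $K=3\omega_n+1$.

**Proposition 4** *Given a rational polytope $B\subseteq\mathbb R^n$ that contains $0$, we can find in polynomial time either*

1. *two linearly independent points of $B\cap\frac1K\mathbb Z^n$, or*
2. *a basis $v_1,\dots,v_n$ of $\mathbb Z^n$ such that $|z_i|<1$ on $B\cap\operatorname{span}(v_1,\dots,v_i)$ for every $i\ge2$.*

**Proof** Describe $B$ by inequalities with integer data and add $1/(2K)$ to every right-hand side. The resulting polytope $B^+$ contains the same points of $\frac1K\mathbb Z^n$ as $B$. It also contains a ball around $0$ whose radius $\epsilon\le1$ has polynomial encoding length.

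We construct rational subspaces $L_n=\mathbb R^n\supset\dots\supset L_1$ with $\dim L_i=i$. Given $L_i$ with $i\ge2$, put $C=B^+\cap L_i$. For a proper rational subspace $L'$ of $L_i$, choose a nonzero rational form $\ell$ on $L_i$ that vanishes on $L'$. Let $y^*$ maximize $|\ell|$ over $C$. The polytope $C'=(2y^*+C)/3$ lies in $C$. It misses $L'$, because $|\ell|\ge|\ell y^*|/3>0$ on it.

Apply Proposition 3 to $KC'$ in the lattice $L_i\cap\mathbb Z^n$. We obtain either a point of $C\cap\frac1K\mathbb Z^n$ outside $L'$, or a nonzero integer form $z$ on this lattice whose width on $C$ is at most $3\omega_n/K<1$.

Do this with $L'=\{0\}$ and, if a point is found, again with $L'$ the line through that point. If two points are found, stop. Otherwise make $z$ primitive. Since $0\in C$, we have $|z|<1$ on $C$. Set $L_{i-1}=L_i\cap\ker z$ and choose $v_i\in L_i\cap\mathbb Z^n$ with $zv_i=1$. At the end, let $v_1$ generate $L_1\cap\mathbb Z^n$. The $v_i$ form a basis, and $z_i$ agrees on $L_i$ with the form found at stage $i$.

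It remains to control the size of the numbers. Since $|z|<1$ on a ball of radius $\epsilon$ in $L_i$, the Euclidean norm of $z$ on $L_i$ is at most $1/\epsilon$. Moreover $\det(L_{i-1}\cap\mathbb Z^n)=\|z\|\det(L_i\cap\mathbb Z^n)$. All these determinants are therefore at most $\epsilon^{-n}$. Applying the basis reduction of Lenstra et al. (1982) at each stage keeps all bases within one polynomial size bound. □

## 3. Primal algorithms with an explicit bound

In Section 3.1, we review Glover's pivot operation. In Section 3.2, we describe a scheme that decides which cuts to derive and which solutions to visit. In Section 3.3, we carry out this scheme on an all-integer tableau.

### 3.1. Review of Glover's pivots

**Definition 5** A *tableau* consists of a point $\bar x\in P\cap\mathbb Z^n$ and a basis $\pi_1,\dots,\pi_n$ of the integer forms, such that the inequalities $s_j:=\pi_j(x-\bar x)\ge0$ are among those describing the current relaxation $Q$. Its *columns* are the dual basis $r_1,\dots,r_n$. A column $r$ is *improving* if $cr>0$, and *blocked* if $\bar x+r\notin P$.

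The $s_j$ are the nonbasic variables, and $x=\bar x+\sum_js_jr_j$. All entries of the corresponding simplex tableau are integer. If no column is improving, then $\bar x$ is optimal. As in Glover's algorithm, a starting tableau is part of the input.

Let $r_k$ be improving, and let $\lambda$ be the largest integer with $\bar x+\lambda r_k\in P$. A *Glover pivot* adds a valid cut $s_k-\sum_{j\ne k}g_js_j\le\lambda$ with integer $g_j$ and pivots on its unit entry. Its effect is

$$\bar x\leftarrow\bar x+\lambda r_k,\quad \pi_k\leftarrow-\pi_k+\sum_{j\ne k}g_j\pi_j,\quad r_j\leftarrow r_j+g_jr_k\ \ (j\ne k),\quad r_k\leftarrow-r_k. \tag{2}$$

Every pivot of Glover's algorithm and of MGA has this form.

**Proposition 6** *Suppose that $g_j>U\|\pi_k\|_1$ for all $j\ne k$. Form the sets $D_i$ for $Q$ at $\bar x+\lambda r_k$, using the columns as basis with $r_k$ first. Then $-\pi_k+\sum_{j\ne k}g_j\pi_j$ is positive on all of them, and hence is a lifted cut.*

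**Proof** We have $D_1\subseteq\{-r_k\}$, and the form has value 1 at $-r_k$. If $y\in D_i$ with $i\ge2$, the values $\pi_jy$ for $j\ne k$ are nonnegative and one of them equals 1. Moreover $|\pi_ky|\le U\|\pi_k\|_1$. □

### 3.2. A parametric scheme

Glover chooses the entering column by the ratio $cr/ur$, where $u$ is a special row. We use the same ratio as a parameter, in the manner of Gass and Saaty (1955), and decrease it by an amount that one lifted cut can certify.

We first perturb the special row. Let $W=2\|c\|_1K^2U^2$ and $e=(1,W+1,\dots,(W+1)^{n-1})$. For the starting tableau, put

$$u=M\sum_j\pi_j+e,\qquad M=1+W\|e\|_1+\max_j|er_j|.$$

Then $ur_j\ge1$ for all $j$. For every nonzero integer vector $w$ with $\|w\|_\infty\le W$ we have $0<|ew|<M$, and so $uw\ne0$. In particular, $u$ is not parallel to $c$.

Call $y$ *fine* if it is a nonzero point of $\frac1K\mathbb Z^n$ with $\|y\|_\infty\le U$. Then $uy\ne0$, and the ratio $\rho(y)=cy/uy$ is a fraction with denominator at most $E=KU\|u\|_1$. Put $\delta=1/(2E^2)$. If $y,y'$ are fine and linearly independent and $cy\ne0$, then taking $w=K^2\big((cy)y'-(cy')y\big)$ shows that $\rho(y)\ne\rho(y')$. Therefore

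$$|\rho(y)-\rho(y')|\ge2\delta. \tag{3}$$

Let $f_\theta=\theta u-c$. The scheme maintains a feasible integer point $\bar x$ and a number $\theta\ge\delta$ such that

$$\text{every integer } y\in P-\bar x \text{ satisfies } f_\theta y\ge0, \text{ with strict inequality if } uy>0. \tag{4}$$

Thus $R=\{x\in P\mid f_\theta(x-\bar x)\ge0\}$ is a relaxation. Initially $\theta=1+\max_j|cr_j|$. Then $f_\theta r_j>0$ for all $j$, so (4) holds and $Q\subseteq R$.

**Proposition 7** *Assume (4) and $\theta>\delta$. In polynomial time we can find $\theta'\in[\delta,\theta)$ and a basis whose sets $D_i$, formed for $R$ at $\bar x$, have the following properties. The form $f_{\theta'}$ is positive on $D_2\cup\dots\cup D_n$, and one of two cases holds.*

*(a) The form $f_{\theta'}$ is also positive on $D_1$, and $\theta'\in\delta\mathbb Z$. Unless $\theta'=\delta$, some $q\in R\cap\frac1K\mathbb Z^n$ satisfies $f_{\theta'}(q-\bar x)<0$.*

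*(b) We have $D_1=\{p\}$, where $up>0$, $cp>0$ and $\theta'=\rho(p)$. In particular $f_{\theta'}p=0$.*

**Proof** For a multiple $\tau$ of $\delta$ in $[\delta,\theta)$, let

$$B(\tau)=\{y\in R-\bar x\mid f_\tau y\le0\}.$$

On this set $(\theta-\tau)uy=f_\theta y-f_\tau y\ge0$. Hence every fine $y\in B(\tau)$ has $uy>0$ and $\tau\le\rho(y)\le\theta$.

Say that $\tau$ *passes* if the algorithm of Proposition 4 returns a basis for $B(\tau)$. The largest $\tau$ is at least $\theta-\delta$, so it passes by (3). By bisection we find a passing $\tau$ such that either $\tau=\delta$ or $\tau-\delta$ does not pass. This requires no monotonicity. For the basis obtained, $D_2,\dots,D_n$ are disjoint from $B(\tau)$, so $f_\tau$ is positive on them.

Suppose that $f_\tau$ is positive on $D_1$, and take $\theta'=\tau$. If $\tau>\delta$, then $B(\tau-\delta)$ contains two independent fine vectors. By (3), one of them, say $y$, has $\rho(y)>\tau$. Then $f_\tau y<0$, and (a) holds with $q=\bar x+y$.

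Otherwise some $p\in D_1\subseteq\{\pm v_1\}$ lies in $B(\tau)$. It is fine, so $up>0$ and $\rho(p)\ge\tau$. By (4) we have $f_\theta p>0$. This gives $\rho(p)<\theta$ and $-p\notin R-\bar x$. Take $\theta'=\rho(p)$. Then $f_{\theta'}$ is a convex combination of $f_\tau$ and $f_\theta$ with positive weight on $f_\tau$. It is therefore positive on $D_2\cup\dots\cup D_n$, and (b) holds. □

**Table 1: The parametric scheme**

| Step | Operation |
|---|---|
| 1 | Compute $u$, $\delta$ and the initial $\theta$ from the starting tableau. |
| 2 | If $\theta=\delta$, stop. |
| 3 | Apply Proposition 7. |
| 4 | In case (b), replace $\bar x$ by $\bar x+\lambda p$, where $\lambda$ is the largest integer for which this point lies in $P$. |
| 5 | Replace $\theta$ by $\theta'$ and return to Step 2. |

**Proposition 8** *The scheme of Table 1 maintains (4) and stops after at most*

$$S=2^nnK(KU+1)^{n-1}+2(U+1)^{n-1}+1=2^{O(n^3)}U^{n-1}$$

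*iterations. At the end, $c(x-\bar x)<1$ for all $x\in R$, so $\bar x$ is optimal.*

**Proof** In case (a), Proposition 2 gives $f_{\theta'}y>0$ for every nonzero integer $y\in P-\bar x$. In case (b), it shows that the integer minimizers of $f_{\theta'}$ over $P$ are exactly $\bar x,\bar x+p,\dots,\bar x+\lambda p$. The last of these has the largest value of $u$. So (4) is maintained in both cases.

Each iteration of type (b) increases $c\bar x$ and ends at a vertex of $P_I$. A line parallel to the first axis contains at most two vertices of $P_I$. There are thus at most $2(U+1)^{n-1}$ such iterations.

Each iteration of type (a) with $\theta'>\delta$ supplies a point $q\in(P\setminus P_I)\cap\frac1K\mathbb Z^n$. The function

$$\varphi_q(\tau)=f_\tau q-\min_{x\in P_I}f_\tau x$$

is convex, and in this iteration $\varphi_q(\theta)\ge0>\varphi_q(\theta')$. The set on which $\varphi_q$ is negative is an interval, and a decreasing parameter enters an interval only once. Hence no $q$ is supplied twice.

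We now count these points. If $q+\sigma\in P$ for every $\sigma\in\{-1,1\}^n$, then $P$ contains $q+[-1,1]^n$. It then contains the corners of a unit lattice cube around $q$, and so $q\in P_I$. Each supplied point therefore has $q+\sigma\notin P$ for some $\sigma$.

For fixed $\sigma$, the points of $[0,U]^n\cap\frac1K\mathbb Z^n$ lie on at most $n(KU+1)^{n-1}$ lines of direction $\sigma$. On each line, consecutive points differ by $\sigma/K$. By convexity, at most $K$ of them satisfy $q\in P$ and $q+\sigma\notin P$. This gives the first term of $S$.

Finally, if $\theta=\delta$ and $x\in R$, then $c(x-\bar x)\le\delta u(x-\bar x)\le\delta E<1$. □

### 3.3. Two all-integer implementations

In what follows, $f$ denotes the primitive integer form that is a positive multiple of $f_{\theta'}$. The first implementation replaces all nonbasic variables in each iteration.

**Proposition 9** *For $n\ge2$, the scheme can be implemented so that each of its at most $S$ iterations adds at most $n+1$ lifted cuts and ends with a tableau. Only $n$ cuts are stored between iterations. The time per iteration and the encoding length of the tableau are polynomial in the input size, even when $n$ varies.*

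**Proof** We maintain $Q\subseteq R$, so lifted cuts for $R$ are lifted cuts for $Q$. Extend $f$ to a basis $f,\eta_2,\dots,\eta_n$ of the integer forms. In case (b), do so with $\eta_2p=\dots=\eta_{n-1}p=0$ and $\eta_np=1$. This is possible because $f$ and $p$ are primitive and $fp=0$.

By linear programming, compute $\mu>0$ with $f\ge\mu$ on $D_2\cup\dots\cup D_n$ and, in case (a), on $D_1$. Let $M'=\lceil U\max_j\|\eta_j\|_1/\mu\rceil$. The forms

$$f,\quad \eta_2+M'f,\quad\dots,\quad\eta_n+M'f$$

are nonnegative on every $D_i$, and they form a basis. Take them as the new tableau and delete all older cuts.

In case (b), the last column is $p$. Perform a Glover pivot on it with $g_j=U\|\pi_n\|_1+1$, as Proposition 6 allows, and delete the replaced cut. In both cases $f$ remains in the tableau, so $Q\subseteq R$ holds again.

The iteration depends only on the input and on the pair $(\bar x,\theta)$. Here $\bar x$ is an integer point of $[0,U]^n$. The number $\theta$ is its initial value, a smaller multiple of $\delta$, or the ratio of a fine vector. Encoding lengths therefore do not accumulate. □

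Our main result is that the scheme can also be carried out entirely by Glover pivots. Each step then adds one cut and pivots on a unit entry of an improving column, as in MGA. The proof is given in the appendix.

**Theorem 10** *Let $n\ge3$. From any tableau of (1), if all cuts are kept, one can choose at most*

$$2n^2(S+1)=2^{O(n^3)}U^{n-1}$$

*Glover pivots that lead to a tableau with no improving column. Every cut is a lifted cut, except that the last may be the Chvátal–Gomory cut $cx\le c\bar x$.*

Unlike Proposition 9, Theorem 10 does not bound the size of the tableau entries.

## 4. A matching lower bound

In this section we show that the exponent $n-1$ cannot be reduced. We use only one property of the cuts.

**Definition 11** Let $\pi$ be an integer form such that $\pi(x-\bar x)\ge0$ is valid for $P_I$. This cut is *narrow* for $Q$ if some nonzero integer form $z$ takes no nonzero integer value on

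$$T=\{y\in Q-\bar x\mid \pi y\le-1\}.$$

**Proposition 12** *Lifted cuts at $\bar x$ are narrow. So are the Chvátal–Gomory cuts, the rational split cuts and the cuts of MGA that are tight at $\bar x$.*

**Proof** For a lifted cut take $z=z_n$. If $y\in Q-\bar x$ and $z_ny$ is a nonzero integer, then $y/|z_ny|\in D_n$, so $\pi y\ge0$. For a Chvátal–Gomory cut, $T$ is empty. For a split cut, $T$ lies strictly between two consecutive integer levels of the split form.

A cut of MGA with no improved coefficient is a Chvátal–Gomory cut. So is the fixing of a variable at zero when its lifting LP is infeasible. Otherwise write the cut as $\sum_{j\ne l}\beta_js_j+\beta_ls_l\le0$, where $\beta_l$ is the last coefficient that was improved. Let $\Gamma(k)$ be the minimum of $-\sum_{j\ne l}\beta_js_j$ over the slice $s_l=k$ of $Q$. The coefficients of Dey and Richard satisfy $k\beta_l\le\lceil\Gamma(k)\rceil$ for every integer $k\ge1$ with a nonempty slice. On that slice, the left-hand side of the cut is at most $\lceil\Gamma(k)\rceil-\Gamma(k)<1$. Slices with $k<0$ are empty, so we may take $z=\pi_l$. □

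A *round* adds finitely many cuts at $\bar x$, each narrow for the relaxation at the start of the round.

**Theorem 13** *Let $n\ge3$ and $N\ge4$ be integers. There is an instance of (1) with $U=8N+4$, and a tableau whose point $\bar x$ is the unique optimal solution, such that the LP value is at least $c\bar x+1$ after any sequence of at most $N^{n-1}/12$ rounds. For fixed $n$, the input size is $O(\log N)$.*

**Proof** Put $d=n-1$ and write points as $(x,t)\in\mathbb R^d\times\mathbb R$. With $e_1,\dots,e_d$ the unit vectors, define

$$h_i=e_i-Ne_{i+1}\quad(i<d),\qquad h_d=e_d-\sum_{i<d}h_i.$$

These vectors form a basis of $\mathbb Z^d$, because

$$e_d=\sum_{i\le d}h_i,\qquad e_i=h_i+Ne_{i+1}\quad(i<d). \tag{5}$$

Let $q_1=e_1/2$, let $q_j=e_1/2+e_j$ for $2\le j\le d$, and let $q(\tau)=-\tau e_1+e_2/2$. Put

$$H=\operatorname{conv}\{0,4h_1,\dots,4h_d\},\qquad F(\tau)=\operatorname{conv}\{q_1,\dots,q_d,q(\tau)\},$$

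$$P(\tau)=\operatorname{conv}\big((H\times\{0\})\cup(F(\tau)\times\{1\})\big).$$

The sets $P(\tau)$ increase with $\tau\ge0$. Our instance is $P=P(N)$, which an integer translation places in $[0,8N+4]^n$.

Every point of $F(N)$ has $x_1=1/2$ or $0<x_2<1$. Hence $P_I=H\times\{0\}$. Let $\eta_1,\dots,\eta_d$ be the forms dual to $h_1,\dots,h_d$, and take $\bar x=0$. For a large integer $M$, the forms $t$ and $\eta_ix+Mt$ are nonnegative on $P$ and give a tableau. We maximize $Mt-\sum_i\eta_ix$, with $M$ also large enough that $(q_1,1)$ has value at least 1. The origin is the unique optimal solution. For fixed $n$, all data can be taken polynomially bounded in $N$.

Let $\epsilon=6/N^{d-1}$ and $\tau\ge2$. We claim that every narrow cut for a relaxation containing $P(\tau)$ is valid for $P(\tau-\epsilon)$. Write the cut as $ax+a_0t\ge0$, and write the form of Definition 11 as $z=(\zeta,\zeta_0)$.

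*Case 1: $a=0$.* It suffices to exclude $a_0\le-1$. In that case $T\supseteq F(\tau)\times\{1\}$. If $\zeta=0$, then $z$ has the nonzero integer value $\zeta_0$ on this set. If $\zeta\ne0$ and $\zeta_1=0$, then $z$ takes two distinct integer values at the points $(q_j,1)$. If $\zeta_1\ne0$, then $z$ varies by more than 2 between $(q(\tau),1)$ and $((q_1+q_2)/2,1)$. It thus takes two integer values on that segment. Each possibility contradicts narrowness.

*Case 2: $a\ne0$.* Validity on $H$ gives $ah_i\ge0$ for all $i$, and $m=\max_iah_i\ge1$. By (5),

$$a_1\ge a_2\ge\dots\ge a_d\ge0,\qquad a_1\ge N^{d-1}m. \tag{6}$$

Let $\Delta=-aq(\tau)-a_0$, and suppose that $\Delta\ge4m+2$. Then $T$ contains the points

$$(q(\tau),1),\qquad y_0=\tfrac12(q(\tau),1),\qquad y_i=y_0+(2h_i,0)\quad(i=1,\dots,d).$$

If $\zeta=0$, then $z$ has a nonzero integer value at the first point. Otherwise $\zeta h_i\ne0$ for some $i$, so $z$ varies by at least 2 on $[y_0,y_i]$ and takes two integer values there. Both possibilities contradict narrowness. Hence $\Delta<6m$.

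Using (6), we obtain

$$aq(\tau-\epsilon)+a_0=\epsilon a_1-\Delta\ge6m-\Delta>0,$$

$$aq_j+a_0\ge(\tau+\tfrac12)a_1-\tfrac12a_2-\Delta\ge\tau a_1-\Delta\ge8m-\Delta>0.$$

This proves the claim.

By induction, after $k\le N^d/12$ rounds the relaxation contains $P(N-k\epsilon)$, since $N-k\epsilon\ge N/2\ge2$. In particular, it still contains $(q_1,1)$. □

A primal algorithm started from this tableau never leaves $\bar x$, so all its cuts are tight there. By Proposition 12, MGA and every other primal algorithm based on the cuts listed there need $\Omega(U^{n-1})$ cuts. Deleting cuts or adding a redundant special row does not help. The bounds of Proposition 9 and Theorem 10 therefore have the optimal order for every fixed $n\ge3$.

The difficulty comes from the requirement that cuts be tight at $\bar x$. Without it, three rounds of split cuts solve the instance. Splitting on $x_2$ confines the face $t=1$ to $x_1=1/2$. Splitting on $x_1$ then empties this face, after which $t\le0$ is a Chvátal–Gomory cut.

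## 5. Conclusion

We showed that LP-based lifting, applied in suitable lattice bases, lets Glover's pivots solve a bounded pure integer program in $O(U^{n-1})$ steps for every fixed $n\ge3$. The bound depends neither on the constraints nor on the objective. No primal algorithm based on narrow cuts has a smaller worst-case order.

Three questions remain open. First, we do not know whether MGA with its original rules satisfies a comparable upper bound. Second, it would be useful to combine the single pivots of Theorem 10 with the polynomial-size entries of Proposition 9. Finally, our lower bound concerns cuts that are valid for all feasible integer points. Algorithms that may discard points worse than the current solution are not covered and could be faster.

## Appendix

We prove Theorem 10 through four lemmas. Since all cuts are kept, a lifted cut at $\bar x$ remains one as the algorithm proceeds. Parameters that are required to be large can be found by trial, using LPs to check positivity.

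Let $r_k$ be improving, and let $\pi$ be a valid cut at $\bar x$ with $\pi r_k=-1$. Then $r_k$ is blocked, and (2) applies with $\lambda=0$ and $g_j=\pi r_j$. We call this *pivoting on $r_k$ with $\pi$*.

We work in a lattice $\Lambda$ generated by $d\ge3$ of the columns, say $r_1,\dots,r_d$, and restrict all forms to $\Lambda$. A pivot on one of these columns preserves $\Lambda$, and its effect on them depends only on the restricted cut. An integer form on $\Lambda$ is *usable* if it is the restriction of a lifted cut. We use the following hypothesis.

**(H)** The column $r_d$ is improving, and there is a compact set $D\subseteq\operatorname{span}\Lambda$ with two properties. Every integer form that is positive on $D$ is usable. The form $w=-\pi_d+\sum_{j<d}g_j\pi_j$ is positive on $D$ whenever all $g_j$ are large.

By Proposition 6, (H) holds for $\Lambda=\mathbb Z^n$ whenever some improving column is blocked. We always take the $g_j$ so large that $w$ is positive on $D$ and all the vectors $r_j+g_jr_d$, $j<d$, are improving. These vectors generate $\Lambda\cap\ker w$.

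The first lemma is a version of the classical stable range property of $\mathbb Z$.

**Lemma 14** *Let $d\ge3$ and $\gcd(\xi_1,\dots,\xi_d)=1$. For every $G$, there are integer vectors $g\in[G,\infty)^{d-1}$, not all on one line, with $\gcd(\xi_j+g_j\xi_d\mid j<d)=1$.*

**Proof** If $\xi_d=0$, every $g$ works. Otherwise take any $g_2,\dots,g_{d-1}\ge G$ with $\xi_2+g_2\xi_d\ne0$. Only finitely many primes divide all the numbers $\xi_j+g_j\xi_d$ with $2\le j<d$. None of these primes divides both $\xi_1$ and $\xi_d$, so each excludes at most one residue class for $g_1$. The Chinese remainder theorem leaves infinitely many choices of $g_1\ge G$. □

**Lemma 15** *Assume (H) and fix $w$. Let $t_0,t_1\in\Lambda$ satisfy $wt_0=1$, $wt_1=0$, $t_1\ne0$ and $ct_1\ge0$. For every large integer $N$, there are $d$ pivots with usable forms after which $t=t_0+Nt_1$ is the column dual to $w$, and all $d$ forms are positive on $D$.*

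**Proof** Pivot on $r_d$ with $w$. Denote the new columns in $\ker w$ again by $r_1,\dots,r_{d-1}$. They are improving, and $t_1=\sum_{j<d}(\pi_jt_1)r_j$. Since $t_1\ne0$ and $ct_1\ge0$, some coefficient is positive, say $\pi_1t_1>0$.

For $j<d$, put $\sigma_j=(\pi_jt)w-\pi_j$. This form has value $-1$ on $r_j$. It vanishes on $t$ and on every other $r_i$ with $i<d$. For large $N$, the form $\sigma_1$ is positive on $D$. For large $M$, so is every $\sigma_j+M\sigma_1$.

Pivot on $r_1$ with $\sigma_1$, and then on $r_j$ with $\sigma_j+M\sigma_1$ for $j=2,\dots,d-1$. Each pivot leaves the columns still to be treated unchanged, so they remain improving. At the end $wt=1$ and all other forms vanish on $t$. □

**Lemma 16** *Assume (H). Let $v$ be a primitive integer form on $\Lambda$ that is not a positive multiple of $c$. Then $d$ pivots with usable forms produce an improving column $t$ with $vt=-1$.*

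**Proof** Choose $g$ by Lemma 14 with $\xi_j=vr_j$. Then $v$ maps $\Lambda\cap\ker w$ onto $\mathbb Z$, so some $t_0\in\Lambda$ has $wt_0=1$ and $vt_0=-1$.

Suppose first that $v$ and $c$ are linearly independent on $\Lambda$. The forms in their span with value $-1$ on $r_d$ lie on a line, so we may choose $w$ outside this span. Then there is $t_1\in\Lambda$ with $wt_1=vt_1=0$ and $ct_1>0$.

Otherwise $c$ is a negative multiple of $v$, and $ct_0>0$. Since $d\ge3$, there is a nonzero $t_1\in\Lambda$ with $wt_1=vt_1=ct_1=0$.

In both cases, apply Lemma 15 with $N$ large. □

If $v$ is usable, one more pivot, on $t$ with $v$, makes $v$ a form of the tableau. We call these $d+1$ pivots *inserting* $v$. Afterwards, the column dual to $v$ is not improving.

**Lemma 17** *Let $n\ge3$ and $Q\subseteq R$. Suppose that case (b) of Proposition 7 holds and that some improving column is blocked. Then at most $n^2$ pivots with lifted cuts make $p$ a column.*

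**Proof** Let $D_i$ be the sets of Proposition 7. The form $f$ vanishes on $D_1=\{p\}$ and is positive on the others. Hence, for every integer form $\eta$ with $\eta p\ge0$, the form $\eta+Mf$ is a lifted cut for large $M$. We stop as soon as $p$ is a column.

*Reduction to rank three.* If $n\ge4$, insert $f$ and let $\Lambda=\mathbb Z^n\cap\ker f$. This lattice contains $p$, and every integer form on it that is nonnegative at $p$ is usable.

The vector $p$ is a nonnegative combination of the columns in $\Lambda$, so one of them, say $r_d$, is improving. Since $p$ is primitive and is not a column, $\pi_jp>0$ for some $j<d$. Thus (H) holds with $D=\{p\}$. While $d>3$, insert a primitive form that vanishes on $p$ and replace $\Lambda$ by its kernel. Such a form is not a multiple of $c$, because $cp>0$. The same argument then gives (H) again.

If $n=3$, take $\Lambda=\mathbb Z^3$, with $D$ given by Proposition 6.

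In either case $\Lambda$ now has rank three, and (H) holds. Forms that are positive on $D$ are positive at $p$; for $n=3$ this follows from Proposition 2. Put $D'=D_2\cup D_3$ if $n=3$, and $D'=\emptyset$ otherwise. Every integer form that is nonnegative at $p$ and positive on $D'$ is usable. Call a nonzero form *good* if it vanishes at $p$ and is positive on $D'$. The good forms make up a nonempty open cone in the plane of forms that vanish at $p$.

*Choice of a column.* Fix $w$. Choose a basis $b_1,b_2,b_3$ of $\Lambda$ with $wb_1=wb_2=0$ and $wb_3=1$, and write $p=\sum_i\xi_ib_i$. Take $g_1',g_2'$ from Lemma 14 and put $t_0=b_3-g_1'b_1-g_2'b_2$. Then $wt_0=1$. In the basis $b_1,b_2,t_0$, the first two coordinates of $p$ are coprime. Hence $(t_0,p)$ extends to a basis of $\Lambda$.

Choose a good integer form $\phi$ and a nonzero $t_1\in\Lambda\cap\ker w\cap\ker\phi$. Since $wp>0$, the line through $t_1$ determines $\phi$ up to scaling. By avoiding at most two lines of forms, we can ensure that $ct_1\ne0$ and that $t_0,t_1,p$ are independent. Choose the sign so that $ct_1>0$.

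Let $t=t_0+Nt_1$, where $N$ is a large multiple of $\Delta=|\det(t_0,t_1,p)|$, computed in a basis of $\Lambda$. This vector has three properties.

- It is improving.
- The pair $(t,p)$ extends to a basis. Indeed, a prime that divides $t$ in $\Lambda/\mathbb Zp$ divides $\Delta$, hence $N$, and hence $t_0$ in $\Lambda/\mathbb Zp$, which is impossible.
- Some good form vanishes on $t$. Indeed, fix a form $\ell$ with $\ell p=0$ and $\ell t_1\ne0$. Then $\phi-(\phi t_0/\ell t)\ell$ vanishes on $p$ and $t$, and it tends to $\phi$ as $N$ grows.

By Lemma 15, three pivots make $t$ a column. Let $\alpha,\beta$ be the two forms of the tableau on $\Lambda$ that vanish on $t$. Put $\mu=\alpha p\ge1$ and $\nu=\beta p\ge1$. The forms vanishing on $t$ and $p$ are the multiples of $\phi_1=\nu\alpha-\mu\beta$. After exchanging $\alpha$ and $\beta$ if necessary, $\phi_1$ is good.

*Four final pivots.* Choose the integers $M_1,\dots,M_4$ in turn, each sufficiently large. Every form used below is then nonnegative at $p$ and positive on $D'$, and so it is usable.

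1. Since $(t,p)$ extends to a basis, there is an integer form $\gamma_0$ with $\gamma_0t=-1$ and $\gamma_0p=\nu-1$. Pivot on $t$ with $\gamma=\gamma_0+M_1\phi_1$. The coefficient of $\alpha$ in $\gamma$ is large and positive, so by (2) the column dual to $\alpha$ becomes improving. Also, $\phi_2=\nu\gamma-(\nu-1)\beta$ is good.
2. Pivot on the column dual to $\alpha$ with the good form $\alpha'=-\alpha+\mu(\beta-\gamma)+M_2\phi_2$. The coefficient of $\gamma$ is large and positive, so the column dual to $\gamma$ becomes improving.
3. Pivot on that column with $\gamma'=\beta-\gamma+M_3\alpha'$. The forms $\alpha',\beta,\gamma'$ now have values $0,\nu,1$ at $p$. The column dual to $\gamma'$ is not improving and $cp>0$, so the column dual to $\beta$ is improving.
4. Pivot on that column with $\nu\gamma'-\beta+M_4\alpha'$, which vanishes at $p$.

Now $p$ is the column dual to $\gamma'$. The number of pivots is at most $\sum_{d=4}^n(d+1)+7\le n^2$. □

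**Proof of Theorem 10** We stop whenever no column is improving. Begin with one pivot as in Proposition 6. Take the $g_j$ so large that the columns $r_j+g_jr_k$ are improving and have infinity norm greater than $U$. These columns are then blocked. Start the scheme of Table 1 from the resulting tableau.

We maintain two conditions at the start of each iteration: $Q\subseteq R$, and some improving column is blocked. Recall that $f$ is not parallel to $c$, because $u$ is not and $\theta'>0$.

In case (a), $f$ is a lifted cut, and we insert it.

In case (b), we make $p$ a column by Lemma 17. We then pivot on $p$ as in Proposition 6, again with $g_j$ large enough to create improving blocked columns. This moves $\bar x$ to $\bar x+\lambda p$. For the basis and relaxation of Proposition 7, the move translates $D_2,\dots,D_n$ by $-\lambda p$, and $D_1$ remains within $\{\pm p\}$. Since $fp=0$, the form $f$ is a lifted cut at the new point, and we insert it.

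In both cases $Q\subseteq R$ holds for the new pair $(\bar x,\theta')$. The column dual to $f$ is not improving, so any improving column $r$ has $f_{\theta'}r=0$. Then $\theta'ur=cr>0$, and (4) shows that $r$ is blocked. The two conditions are therefore maintained. Each iteration takes at most $n^2+1+(n+1)\le2n^2$ pivots.

When the scheme stops, Proposition 8 shows that $cx\le c\bar x$ is a Chvátal–Gomory cut for $Q$. Apply Lemma 16 with $v=-c$, and pivot on the resulting column with this cut. Then $-c$ is a form of the tableau, so no column is improving. The first pivot and this last phase take $n+2\le2n^2$ pivots together. The total is at most $2n^2(S+1)$. □
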